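# Spectral Attention Coresets via Hölder's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2026) proved that attention with symmetric-matrix values has operator-norm coresets of size $O\big(e^\rho(\omega+1+\sqrt{d\log(1+\rho)})/\varepsilon\big)$. Here $\rho$ is the query radius, $d$ is the key dimension and $\omega$ is a spectral Gaussian width of the values. That proof imports Banaszczyk's theorem, Chevet's inequality, Dudley's inequality and an entropy estimate of Cohen (2026). We prove the full theorem, with constant 136, without any of them. One application of Hölder's inequality removes the supremum over queries, and the factor $\sqrt{d\log(1+\rho)}$ comes from an explicit Gaussian integral. The signs come from a lemma of Aden-Ali (2026), for which we include a shortened proof. The only non-elementary result we quote is Gaussian concentration.

## 1 Introduction

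An attention coreset is a part of a key–value cache that can answer every bounded query in place of the whole cache. The main difficulty in constructing one is that a single subset must serve infinitely many queries. Earlier proofs handle this by covering the query ball with nets. We show that an integral formula for the exponential kernel is enough.

**Problem definition.** Let $k_1,\dots,k_n\in\mathbb R^d$ be keys, and let $M_1,\dots,M_n$ be values in $\mathrm{Sym}(m)$, the space of real symmetric $m\times m$ matrices. For $S\subseteq[n]$ put
$$A_S(q)=\sum_{i\in S}e^{q^\top k_i}M_i,\qquad B_S(q)=\sum_{i\in S}e^{q^\top k_i},$$
and put $\mathrm{Attn}_S=A_S/B_S$ if $S\neq\emptyset$. The subscript is omitted for $S=[n]$. A nonempty $S$ is an *$\varepsilon$-coreset* if
$$\|\mathrm{Attn}_S(q)-\mathrm{Attn}(q)\|_{\rm op}\le\varepsilon\qquad\text{whenever }\|q\|\le\rho .$$

**Spectral width.** Give $\mathrm{Sym}(m)$ the Frobenius inner product and fix any subspace $W_0$. Let $\Pi$ and $\Pi^\perp$ be the orthogonal projections onto $W_0$ and $W_0^\perp$, and let $G_0$ be a standard Gaussian vector of $\mathrm{Sym}(m)$. Define
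$$\eta=\max_i\|\Pi^\perp M_i\|_F,\qquad \Gamma=\Pi+\eta\,\Pi^\perp,\qquad \omega=\mathbb E\|\Gamma G_0\|_{\rm op}.$$
This $\omega$ is the width $\omega_\eta(W_0)$ of Anonymous (2026).

**Main results.** We give a new proof of the following statement, which is Theorem 1 of Anonymous (2026) with a numerical constant.

**Theorem 1 (Spectral coreset).** *Suppose that $\sum_ik_i=0$, $\|k_i\|\le1$ and $\|M_i\|_F\le1$. For every $\rho\ge0$, every $\varepsilon\in(0,1]$ and every subspace $W_0$, there is an $\varepsilon$-coreset $S$ with*
$$|S|\le\min\Big\{n,\ \frac{136\,e^\rho\big(\omega+1+\sqrt{d\log(1+\rho)}\big)}{\varepsilon}\Big\}.$$

Table 1 compares our argument with the only earlier proof we know. The causal theorem of the same paper also follows, with a few more lines (Corollary 1).

*Table 1: What each proof uses.*

| Task | Anonymous (2026), following Cohen (2026) | This paper |
|---|---|---|
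| Choose signs | Banaszczyk's theorem (quoted) and a three-block convex body | Lemma 1 (proved) |
| Control all queries | Entropy of the lifted query ball and Dudley's inequality (both quoted) | Hölder's inequality |
| Separate keys from values | Chevet's inequality (quoted) | Gaussian concentration (quoted) |
| Pass from signs to a coreset | Recursions for size, denominator and error | One telescoping sum |

## 2 Theoretical analysis

### 2.1 Preliminaries

**Notation.** Euclidean spaces are real and finite-dimensional, with norm $\|\cdot\|$. The standard Gaussian measure on $\mathbb R^d$ is $\gamma$.

**Gaussian exponentials.** For $a\in\mathbb R^d$ let $h_a(w)=\exp(a^\top w-\|a\|^2/2)$. The formula $\int e^{a^\top w}\,d\gamma(w)=e^{\|a\|^2/2}$ gives
$$\int h_ah_b\,d\gamma=e^{a^\top b},\qquad \|h_a\|_{L^r(\gamma)}=e^{(r-1)\|a\|^2/2}\quad(r\ge1).\tag{1}$$
These functions are the positive random features of Choromanski et al. (2021, Lemma 1).

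**Fact 1 (Gaussian concentration; Boucheron et al., 2013, Theorem 5.6).** *If $g$ is a standard Gaussian vector of a Euclidean space and $f$ is a 1-Lipschitz real function on that space, then $\Pr\{f(g)>\mathbb Ef(g)+s\}\le e^{-s^2/2}$ for all $s\ge0$.*

**Lemma 1 (Vector balancing; Aden-Ali, 2026).** *Let $x_1,\dots,x_n$ lie in the unit ball of a Euclidean space $E$. There are random signs $\sigma_i\in\{\pm1\}$ such that each partial sum $\sum_{i\le\tau}\sigma_ix_i$ is a sum of three, possibly dependent, standard Gaussian vectors of $E$.*

Appendix A proves Lemma 1 from scratch.

### 2.2 Main challenges

**1) One signing must serve every query.** By (1), a signed attention sum at $q$ is an integral $\int h_bF\,d\gamma$ in which only $b$ depends on $q$. Hölder's inequality bounds all these integrals by one $L^p$ norm of $F$. The expected $p$th power of that norm can be estimated one point at a time.

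**2) Attention is a ratio.** We do all the halving on the numerator and denominator, where errors add linearly, and divide once at the end. We then need a lower bound only on the denominator of the full cache.

### 2.3 One signing for all queries

**Lemma 2 (Uniform discrepancy).** *Let $N$ be a seminorm on a Euclidean space $V$, and let $G$ be a standard Gaussian vector of $V$. Let $v_1,\dots,v_n\in V$ have norm at most $R>0$, and let $k_1,\dots,k_n\in\mathbb R^d$ have norm at most 1. For all $\rho\ge0$ and $p\ge2$ there are random signs with*
$$\Big(\mathbb E\sup_{\|q\|\le\rho}N\Big(\sum_i\sigma_ie^{q^\top k_i}v_i\Big)^p\Big)^{1/p}\le 3R\,e^{\rho+1/2}\,(1+\rho)^{d/p}\,\big(\mathbb E\,N(G)^p\big)^{1/p}.$$

*Proof.* Put
$$t=\frac{\rho}{p-1},\qquad \lambda=1+\rho+t=1+pt,\qquad F(w)=\sum_i\sigma_i\,h_{\sqrt t\,k_i}(w)\,v_i .$$

*Step 1: remove the query.* Write $q=\rho u$ with $\|u\|\le1$, and let $b=\sqrt{(p-1)\rho}\;u$. Then $b^\top(\sqrt t\,k_i)=q^\top k_i$, so (1) gives
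$$\sum_i\sigma_ie^{q^\top k_i}v_i=\int h_bF\,d\gamma,\qquad \|h_b\|_{L^{p/(p-1)}(\gamma)}=e^{\|b\|^2/(2(p-1))}\le e^{\rho/2}.$$
The triangle inequality and Hölder's inequality now show that, for any signs,
$$\sup_{\|q\|\le\rho}N\Big(\sum_i\sigma_ie^{q^\top k_i}v_i\Big)^p\le e^{p\rho/2}\int N(F(w))^p\,d\gamma(w).\tag{2}$$

*Step 2: bound $F$ at one point.* In $L^2(\gamma)$ define $\phi_i=e^{-t\|k_i\|^2/2}\,h_{\sqrt\lambda\,k_i}$ and $\psi_w=h_{\sqrt{t/\lambda}\,w}$. By (1) again,
$$\langle\phi_i,\psi_w\rangle=h_{\sqrt t\,k_i}(w),\qquad \|\phi_i\|=e^{(\lambda-t)\|k_i\|^2/2}\le e^{(1+\rho)/2},\qquad \|\psi_w\|=e^{t\|w\|^2/(2\lambda)}.$$
Let $H$ be the span of $\phi_1,\dots,\phi_n$, and let $L=Re^{(1+\rho)/2}$. Choose the signs by applying Lemma 1 to the vectors $\phi_i\otimes v_i/L$. This choice does not involve $w$, and it gives
$$\sum_i\sigma_i\,\phi_i\otimes v_i=L(g_1+g_2+g_3)$$
with each $g_j$ standard Gaussian in $H\otimes V$.

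Fix $w$ and apply the linear map $\phi\otimes v\mapsto\langle\phi,\psi_w\rangle v$ to both sides. The left side becomes $F(w)$. For an orthonormal basis $(e_a)$ of $H$, each $g_j$ has the form $\sum_ae_a\otimes G_a$ with independent copies $G_a$ of $G$. Its image $\sum_a\langle e_a,\psi_w\rangle G_a$ is distributed as $sG$, where $s^2=\sum_a\langle e_a,\psi_w\rangle^2\le\|\psi_w\|^2$. Minkowski's inequality therefore gives
$$\mathbb E\,N(F(w))^p\le(3L)^p\,e^{pt\|w\|^2/(2\lambda)}\;\mathbb E\,N(G)^p.\tag{3}$$

*Step 3: integrate.* Since $\lambda-pt=1$ and $\lambda\le1+2\rho\le(1+\rho)^2$,
$$\int e^{pt\|w\|^2/(2\lambda)}\,d\gamma(w)=(1-pt/\lambda)^{-d/2}=\lambda^{d/2}\le(1+\rho)^d .$$
Take expectations in (2), insert (3), and take $p$th roots. ∎

### 2.4 Spectral coresets from one telescoping sum

*Proof of Theorem 1.*

*Step 1: the seminorm.* We use the rescaling of $W_0^\perp$ introduced by Anonymous (2026). On $V=\mathrm{Sym}(m)\oplus\mathbb R$ put
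$$N(X,y)=\|\Gamma X\|_{\rm op}+|y|,\qquad v_i=\big(\Pi M_i+\eta^{-1}\Pi^\perp M_i,\ 1\big),$$
omitting the term with $\eta^{-1}$ if $\eta=0$. Then $\|v_i\|\le\sqrt3$, and $\Gamma$ maps the first component of $v_i$ to $M_i$. For $c\in\mathbb R^n$ define the seminorm
$$\Delta(c)=\sup_{\|q\|\le\rho}N\Big(\sum_ic_ie^{q^\top k_i}v_i\Big)=\sup_{\|q\|\le\rho}\Big(\Big\|\sum_ic_ie^{q^\top k_i}M_i\Big\|_{\rm op}+\Big|\sum_ic_ie^{q^\top k_i}\Big|\Big).$$

Let $p\ge2$ be an even integer. Since $\eta\le1$, the map $X\mapsto\|\Gamma X\|_{\rm op}$ is 1-Lipschitz, so Fact 1 gives
$$\mathbb E\big(\|\Gamma G_0\|_{\rm op}-\omega\big)_+^p\le\int_0^\infty ps^{p-1}e^{-s^2/2}\,ds=2^{p/2}(p/2)!\le p^{p/2}.$$
A standard normal variable has $p$th moment $(p-1)!!\le p^{p/2}$. Hence $(\mathbb E\,N(G)^p)^{1/p}\le\omega+2\sqrt p$.

Take $p$ to be the least even integer greater than $d\log(1+\rho)$, so that $(1+\rho)^{d/p}\le e$. Apply Lemma 2 to the pairs indexed by any $P\subseteq[n]$. Since $3\sqrt3\,e^{3/2}<24$, some $\sigma\in\{\pm1\}^P$, extended by zero outside $P$, satisfies
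$$\Delta(\sigma)\le D_p:=24\,e^\rho(\omega+2\sqrt p).\tag{4}$$

*Step 2: halving.* Let $P_0=[n]$. Given $P_j$, take a signing $\sigma^{(j)}$ of $P_j$ that satisfies (4), and let $P_{j+1}$ be its $+1$ class. Negating $\sigma^{(j)}$ if necessary, we have $|P_{j+1}|\le|P_j|/2$. Since $\sigma^{(j)}=2\cdot\mathbf 1_{P_{j+1}}-\mathbf 1_{P_j}$,
$$2^\ell\,\mathbf 1_{P_\ell}-\mathbf 1_{[n]}=\sum_{j<\ell}2^j\sigma^{(j)}.\tag{5}$$
Let $\ell\ge0$ be the largest integer with $(2^\ell-1)D_p<\varepsilon n$, and put $S=P_\ell$. By maximality, and because $p\le2+d\log(1+\rho)$,
$$|S|\le\frac n{2^\ell}<\frac{2D_p}{\varepsilon}\le\frac{136\,e^\rho\big(\omega+1+\sqrt{d\log(1+\rho)}\big)}{\varepsilon}.$$

*Step 3: the error.* Fix $\|q\|\le\rho$, and write $\delta_A=2^\ell A_S-A$ and $\delta_B=2^\ell B_S-B$. By (4) and (5),
$$\|\delta_A\|_{\rm op}+|\delta_B|\le(2^\ell-1)D_p<\varepsilon n .$$
The keys sum to zero, so $B\ge n$ by Jensen's inequality. In particular $S\ne\emptyset$, since otherwise $|\delta_B|=B\ge\varepsilon n$. Finally,
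$$\mathrm{Attn}_S-\mathrm{Attn}=\frac{\delta_A-\delta_B\,\mathrm{Attn}_S}{B}.\tag{6}$$
The matrix $\mathrm{Attn}_S$ is a weighted average of the $M_i$, so its operator norm is at most 1. The right side of (6) therefore has operator norm less than $\varepsilon$. ∎

### 2.5 Causal coresets

This subsection is not needed for Theorem 1. Let $\mu_\tau=\|\tau^{-1}\sum_{i\le\tau}k_i\|$.

**Corollary 1 (All prefixes).** *There is an absolute constant $C$ such that, under the hypotheses of Theorem 1, some chain $[n]=P_0\supseteq P_1\supseteq\cdots$ satisfies the following for all $j\ge0$, $\tau\in[n]$ and $\|q\|\le\rho$.*

*(a) $\big||P_j\cap[\tau]|-\tau2^{-j}\big|\le C(1+\sqrt{\log n})$.*

*(b) If $P_j\cap[\tau]\neq\emptyset$, then*
$$\big\|\mathrm{Attn}_{P_j\cap[\tau]}(q)-\mathrm{Attn}_{[\tau]}(q)\big\|_{\rm op}\le\frac{C\,2^je^{\rho(1+\mu_\tau)}}{\tau}\Big(\omega+1+\sqrt{d\log(1+\rho)}+\sqrt{\log n}\Big).$$

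This contains Theorem 3 of Anonymous (2026), whose lower bound on $\tau2^{-j}$ forces $P_j\cap[\tau]\ne\emptyset$ by (a).

*Proof.* Let $r$ and $p$ be the least even integers greater than $\log 2n$ and $\log2n+d\log(1+\rho)$, respectively. Given $P\subseteq[n]$, repeat the proof of Lemma 2, but apply Lemma 1 to the vectors $(\phi_i\otimes v_i/L,\,1)/\sqrt2$, with $i\in P$ in increasing order.

Project each partial sum onto its two blocks. The first block gives $(\mathbb E\,\Delta(\sigma\mathbf 1_{[\tau]})^p)^{1/p}\le\sqrt2D_p$, by the computation leading to (4). The second gives $(\mathbb E|\sum_{i\le\tau}\sigma_i|^r)^{1/r}\le3\sqrt{2r}$. By Markov's inequality, each of the $2n$ bounds
$$\Delta(\sigma\mathbf 1_{[\tau]})\le\sqrt2\,eD_p,\qquad\Big|\sum_{i\le\tau}\sigma_i\Big|\le3e\sqrt{2r}\qquad(\tau\in[n])$$
fails with probability at most $e^{-r}<1/(2n)$. So some signing of $P$ satisfies all of them.

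Build the chain from the $+1$ classes of such signings, and restrict (5) to $[\tau]$. Summing its coordinates gives (a). Applying $\Delta$, and then (6) with $B_{[\tau]}\ge\tau e^{-\rho\mu_\tau}$ (Jensen's inequality) in place of $B\ge n$, gives (b). ∎

## 3 Related work

**Attention coresets.** Theorem 1, the spectral width and the rescaling of $W_0^\perp$ are due to Anonymous (2026). For vector values, Liberty et al. (2026) used Banaszczyk's theorem with a net argument for each Taylor degree. Cohen (2026) obtained the factor $\sqrt{d\log(1+\rho)}$ by chaining, following Bozzai & Rothvoss (2023). Lemma 2 replaces these estimates and is our main contribution.

**Discrepancy.** Repeated halving is classical (Chazelle & Matoušek, 1996). Phillips & Tai (2020) and Karnin & Liberty (2019) combined it with balancing of kernel features. Keeping the smaller class follows Liberty et al. (2026), and a single final division appears in the sampling bound of Cohen (2026, Theorem 3.7).

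Lemma 1 and its three coupled Metropolis walks are from Aden-Ali (2026), which builds on Liu et al. (2022). Our only change is to replace the coupling in Lemma 6 of Aden-Ali (2026) by a uniform choice among six outcomes. Substituting Lemma 1 for the theorem of Banaszczyk (1998) in the earlier proof would still leave the Gaussian width computation, which is where chaining and Chevet's inequality enter.

**Pointwise bounds from integrals.** Step 1 of Lemma 2 is the standard change-of-measure argument for the Gaussian case of the Harnack inequality of Wang (1997). We were led to it by its complex analogue, the pointwise estimate in Fock spaces (Zhu, 2012). Kernel thinning (Dwivedi & Mackey, 2021) also balances an auxiliary kernel and transfers the bound through an integral formula. We know of no earlier use of this argument for attention coresets.

## 4 Discussion and Conclusion

**Limitations.** We simplify the proof but do not improve the order of the bound. In particular, the factor $\sqrt{\log(1+\rho)}$ remains. We do not revisit the lower bound or the experiments of Anonymous (2026).

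**Conclusion.** In the $p$th moment, uniformity over the query ball costs a factor $(1+\rho)^{d/p}$, and the values cost $\omega+2\sqrt p$. Taking $p$ close to $d\log(1+\rho)$ gives Theorem 1. Lemma 2 holds for every seminorm, so matrices enter only through the choice of $N$.

## A Proof of the balancing lemma

**Lemma 1 (restated).** *Let $x_1,\dots,x_n$ lie in the unit ball of a Euclidean space $E$. There are random signs $\sigma_i\in\{\pm1\}$ such that each partial sum $\sum_{i\le\tau}\sigma_ix_i$ is a sum of three, possibly dependent, standard Gaussian vectors of $E$.*

*Proof.* We maintain standard Gaussian vectors $g_1,g_2,g_3$ that add up to the current partial sum. Initially, take independent standard Gaussians $g,g'$ and put $g_j=\cos(2\pi j/3)\,g+\sin(2\pi j/3)\,g'$. These add up to 0.

Given the next vector $x$, it suffices to find random $\delta_1,\delta_2,\delta_3\in\{-1,0,1\}$ such that each $g_j+\delta_jx$ is standard Gaussian and $\delta_1+\delta_2+\delta_3=\pm1$. This sum is then the sign of $x$.

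*Moving one Gaussian.* Let $f$ be the standard Gaussian density on $E$, and put
$$\alpha_\pm(y)=\min\{1,\ f(y\pm x)/f(y)\}.$$
Consider the step that moves from $y$ to $y\pm x$ with probability $\alpha_\pm(y)/3$ and otherwise stays at $y$. It preserves $f$, because the flow from $y$ to $y+x$ and the flow back both equal $\frac13\min\{f(y),f(y+x)\}$. Also $\alpha_+(y)+\alpha_-(y)\ge1$, because the two density ratios add up to $2e^{-\|x\|^2/2}\cosh\langle x,y\rangle\ge2e^{-1/2}>1$.

*Coupling three steps.* Draw a fresh uniform $U\in[0,1]$. Call the move $(j,+)$ *open* if $U\le\alpha_+(g_j)$, and call $(j,-)$ *open* if $1-U\le\alpha_-(g_j)$. Given $g_1,g_2,g_3$, the move $(j,\pm)$ is open with probability $\alpha_\pm(g_j)$. It therefore suffices to make each open move with conditional probability $1/3$, and no other move.

Since $\alpha_++\alpha_-\ge1$, every index $j$ has an open move. Let $s$ be the number of indices with two open moves. Write each open move on two cards, giving $6+2s$ cards. From these form $s$ packets of three cards, each containing one move for every index and using both signs:

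- If $s\in\{1,2\}$, take $s$ copies of any one such packet. One exists because some index has both signs open.
- If $s=3$, take $(+,+,-)$, $(+,-,+)$ and $(-,+,+)$.

Each of the remaining $6-s$ cards forms a packet by itself, so there are six packets in all. Choose one uniformly and make its moves, setting $\delta_j=0$ for any index that it does not contain. Every open move lies in exactly two packets, so it is made with probability $1/3$. The signs in every packet add up to $\pm1$. ∎
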